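# Minimax rates for sparse additive beta regression with unknown, unbounded precision and weakly dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Proportions are often modeled by a beta distribution whose mean is additive on the logit scale. The available consistency theory for this model keeps the precision and the number $q$ of relevant covariates fixed. We let $q$ grow, and we allow the mean to approach 0 or 1 and the precision to approach 0 or $\infty$. We assume $p$ weakly dependent covariates, Hölder components of smoothness $d$, and intercepts of size at most $n$. With an unknown constant precision, the minimax risk for the components is of order $q\{n^{-2d/(2d+1)}+n^{-1}\log p\}$ whenever this quantity is small. When the log-precision is also sparse and additive, the joint minimax risk is the sum of two such terms, again when small. This second result requires the overall mean response to stay away from 0 and 1, and the smaller shape parameter to be bounded with nonvanishing probability. Lower bounds show that neither the condition on the mean response nor the additivity of the log-precision can simply be dropped. Thresholding selects the relevant covariates consistently when their components are large relative to the error bound. The estimator adapts to sparsity and smoothness, but it requires an exhaustive search.

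**Keywords** Additive beta regression · Variable precision · Minimax rate · Variable selection · Anti-concentration

## 1 Introduction

Body fat percentages, market shares and prevalence rates are all responses confined to the unit interval. They tend to be skewed, and their spread depends on their level. Ferrari and Cribari-Neto (2004) describe such a response by the beta density

$$
\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\,y^{a-1}(1-y)^{b-1},\qquad a=\mu\phi,\quad b=(1-\mu)\phi, \tag{1.1}
$$

with mean $\mu$ and precision $\phi$. Later work lets the precision depend on covariates too (Simas et al. 2010; Schmid et al. 2013; Zhao et al. 2014).

Fang et al. (2018) take $\operatorname{logit}\mu$ to be a sum of $p$ unknown univariate functions, of which $q$ are nonzero. Following Huang et al. (2010), they state estimation and selection consistency for a group SCAD spline estimator. Their squared error bound is $O_p(n^{-2d/(2d+1)})$ plus a penalty term, for known smoothness $d>1/2$. Their analysis keeps $q$, $\phi$ and the weakest signal fixed. It also expands the likelihood about the unpenalized maximizer, which presupposes fewer spline coefficients than observations. They leave covariate-dependent precision for future work.

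For regression with additive errors, the optimal high-dimensional rate is $q\{n^{-2d/(2d+1)}+n^{-1}\log(p/q)\}$ (Raskutti et al. 2012; Tan and Zhang 2019), and adaptive procedures exist (Yang and Tokdar 2015; Yao and Zhang 2020). Haris et al. (2022) obtain this form of rate for convex losses under margin and compatibility conditions. Yang and Maiti (2020) treat exponential families with known dispersion and a variance function bounded below. Baraud and Chen (2020) need no such bound, but they consider one-parameter families and Hellinger loss. For linear beta regression, Ramezani and Slawski (2025) analyze the lasso with known precision and a bounded predictor.

Boundedness of the predictor matters here. When it holds, the mean can be fitted by the convex quasi-likelihood of Papke and Wooldridge (1996), and the precision can be ignored. However, a sum of $q$ components of fixed size typically has magnitude $\sqrt q$. As $q$ grows, most conditional means approach 0 or 1, and the quasi-likelihood loses its curvature. The beta likelihood remains informative there, but it confounds the mean with the precision. For small $\mu$ and moderate $\phi$, the distribution (1.1) depends on little more than the product $\mu\phi$.

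In this paper, we determine the minimax rate despite this confounding, for Hölder components and weakly dependent covariates. The main step is an inequality that bounds the $L_2$ distance between additive components by a Hellinger distance. Its constant does not depend on $p$, $q$, the intercepts or the range of the precision. It yields the additive-error rate for an unknown constant precision. It also yields the corresponding rate for an additive log-precision, provided $E(y)$ is bounded away from 0 and 1. We show that consistency can be impossible without this proviso. We also show that an unstructured precision function, even one between $1/e$ and $e$, can cost a power of $q$. To our knowledge, these results are new. They concern a different estimator from that of Fang et al. (2018), and we make no claim about group SCAD.

Section 2 introduces the model and the estimator. Section 3 states the results, and Sect. 4 discusses their limits. The proofs are collected in the Appendix.

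## 2 Models and methodology

Let $(X_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,y)$, where $X=(x_1,\dots,x_p)\in[0,1]^p$ and $n,p\ge2$. Given $X$, the response has density (1.1) with

$$
\operatorname{logit}\mu=\eta(X)=\beta_0+\sum_{j=1}^p f_j(x_j),\qquad 
\log\phi=\zeta(X)=\gamma_0+\sum_{j=1}^p g_j(x_j). \tag{2.1}
$$

All components are centered, meaning that they integrate to zero over $[0,1]$. The case $g_1=\dots=g_p=0$ is the logit model of Fang et al. (2018).

We write $\|\cdot\|_2$ for the norm of $L_2[0,1]$, $u\wedge v=\min(u,v)$ and $u_+=\max(u,0)$. The squared Hellinger distance is $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The procedure uses a spline order $r$ and an upper bound $L$ on the supremum norm of each individual component.

**Randomized responses.** When $\phi$ is huge, a tiny approximation error in $\eta$ makes two beta distributions nearly singular. We avoid this by adding noise. Independently for each $i$, toss a fair coin.

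- On heads, draw $Z_i$ from the Bernoulli distribution with success probability $y_i$.
- On tails, set $Z_i=\operatorname{logit}y_i+\xi_i$, where $\xi_i$ is standard normal.

The coin is recorded, so $Z_i$ lies in the disjoint union of $\{0,1\}$ and $\mathbb R$. For $(\eta,\zeta)\in\mathbb R^2$, let $Q_{\eta,\zeta}$ be its distribution and $k_{\eta,\zeta}>0$ its density.

**Spline candidates.** Let $\mathcal S_m$ be the space of splines of order $r$ on $2^m$ equal subintervals. Its B-splines $\Phi_{mi}$ are nonnegative and sum to one. A component candidate is a function

$$
u=2^{-M}\sum_{m=0}^{l}\sum_i z_{mi}\Big(\Phi_{mi}-\int_0^1\Phi_{mi}\Big),\qquad \|u\|_\infty\le2L,
$$

with integers $l,M\ge1$ and $z_{mi}\in\mathbb Z$. Put $\ell(z)=2+2\log(1+|z|)$ and $\operatorname{cost}(u)=l+M+\sum_{m,i}\ell(z_{mi})$.

An additive candidate is $z_0/n+\sum_{j\in J}u_j(x_j)$, with $z_0\in\mathbb Z$ and $|J|\le n$. Its penalty is

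$$
1+\ell(z_0)+\sum_{j\in J}\{\log p+\operatorname{cost}(u_j)\}.
$$

Different representations count as different candidates. Let $\Theta$ be the set of pairs $\theta=(\eta',\zeta')$ of additive candidates, and let $\operatorname{pen}(\theta)$ be the sum of the two penalties. In the *constant-precision version* of the procedure, $\zeta'$ must have $J=\emptyset$.

The penalty is a code length in the sense of Barron and Cover (1991). Since $\sum_ze^{-\ell(z)}<1$, $\sum_{l,M}e^{-l-M}<1$ and $(1+1/p)^p\le e$, we have

$$
\sum_{\theta\in\Theta}e^{-\operatorname{pen}(\theta)}\le1. \tag{2.2}
$$

**The criterion.** We compare candidates by the penalized $\rho$-criterion of Baraud and Birgé (2018):

$$
D(\theta,\theta')=\sum_{i=1}^n\frac{\sqrt{k_{\theta'(X_i)}(Z_i)}-\sqrt{k_{\theta(X_i)}(Z_i)}}{\sqrt{k_{\theta'(X_i)}(Z_i)}+\sqrt{k_{\theta(X_i)}(Z_i)}},
$$

$$
\Upsilon(\theta)=\sup_{\theta'\in\Theta}\{D(\theta,\theta')-24\operatorname{pen}(\theta')\}+24\operatorname{pen}(\theta). \tag{2.3}
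$$

A minimizer exists, because $|D|\le n$ and, by (2.2), only finitely many penalties lie below any given level.

**Algorithm 1:**

1. Generate $Z_1,\dots,Z_n$.
2. Minimize (2.3) over $\Theta$, breaking ties in a fixed order. Denote the minimizer by $\hat\theta$ and its components by $\hat f_j,\hat g_j$.
3. For selection, choose a threshold $\lambda>0$ and report $\hat S=\{j:\|\hat f_j\|_2>\lambda\}$.

## 3 Asymptotic properties

Write $d=k+\alpha$ with $k\ge0$ an integer and $\alpha\in(0,1]$. Let $\mathcal F(d,L)$ be the class of centered functions with $\|f\|_\infty\le L$ and $|f^{(k)}(s)-f^{(k)}(t)|\le L|s-t|^\alpha$. Fix $\kappa\in(0,1/4]$. We use the following conditions.

**(C1)** Every $f_j$ is in $\mathcal F(d_1,L)$ and every $g_j$ is in $\mathcal F(d_2,L)$, where $0<d_1,d_2\le r$. At most $q_1$ of the $f_j$ and at most $q_2$ of the $g_j$ are nonzero, where $1\le q_1\le p$ and $0\le q_2\le p$.

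**(C2)** For all $u_1,\dots,u_p\in L_2[0,1]$, $\operatorname{var}\{\sum_ju_j(x_j)\}\le\kappa^{-1}\sum_j\|u_j\|_2^2$.

**(C3)** The distribution of $X$ lies between $\kappa P^\circ$ and $\kappa^{-1}P^\circ$ for a distribution $P^\circ$ of the following kind. The indices split into at most $1/\kappa$ classes. For each class $J$, there is a $\sigma$-field $\mathcal G_J$, possibly involving latent variables, that determines the covariates outside $J$. Given $\mathcal G_J$, the covariates in $J$ are independent with densities at least $\kappa$ on $[0,1]$.

**(C4)** $\kappa\le E(y)\le1-\kappa$.

**(C5)** $P\{a(X)\wedge b(X)\le1/\kappa\}\ge\kappa$.

Conditions (C2) and (C3) are what we mean by weak dependence. They hold, with $\kappa$ independent of $p$, in each of the following cases:

- independent covariates with densities uniformly bounded above and below;
- a joint density uniformly bounded above and below;
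- a Markov chain with initial and transition densities uniformly bounded above and below.

In the last case, the classes are the odd and the even indices, and (C2) follows from the geometric decay of correlations under Doeblin's condition.

Condition (C4) concerns only the overall average of the response. Almost all conditional means may still be close to 0 or 1. Condition (C5) is used only for estimating the $g_j$.

Throughout, $c$ and $C$ denote positive constants that depend only on $d_1,d_2,L,r$ and $\kappa$, unless stated otherwise. Define

$$
r_n(d)=n^{-2d/(2d+1)}+\frac{\log p}{n},\qquad
\varepsilon_n^2=q_1r_n(d_1)+q_2r_n(d_2)+\frac{\log(2+|\beta_0|+|\gamma_0|)}{n},
$$

and the losses $\mathcal L_f=\sum_{j=1}^p\|\hat f_j-f_j\|_2^2$ and $\mathcal L_g=\sum_{j=1}^p\|\hat g_j-g_j\|_2^2$.

**Theorem 1** (Estimation consistency) *Assume (C1)–(C3), and let $\mathcal L$ be defined in one of the following ways.*

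(i) *The precision is constant ($q_2=0$), the constant-precision version is used, and $\mathcal L=\mathcal L_f$.*

(ii) *Condition (C4) holds, the full version is used, and $\mathcal L=\mathcal L_f$.*

(iii) *Conditions (C4) and (C5) hold, the full version is used, and $\mathcal L=\mathcal L_f+\mathcal L_g$.*

*Then, for every $t>0$,*

$$
P\{1\wedge\mathcal L\le C(\varepsilon_n^2+t/n)\}\ge1-e^{-t}. \tag{3.1}
$$

*If $\varepsilon_n\le c$, then also $E\mathcal L\le C\varepsilon_n^2$.*

The proof is in Appendix A. The last term of $\varepsilon_n^2$ is absorbed by the first when $|\beta_0|,|\gamma_0|\le n$. Part (i) therefore gives the bound $Cq_1r_n(d_1)$ uniformly over precisions between $e^{-n}$ and $e^n$. For fixed $p$ and $q_1$, this is the rate of Fang et al. (2018). The theorem also covers growing sparsity, $\log p$ up to $o(n)$, unknown smoothness including $d_1\le1/2$, and the error on the null components. By Jensen's inequality, averaging the estimates over the randomization preserves the bound on $E\mathcal L$.

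For selection, let $S=\{j:f_j\ne0\}$.

**Theorem 2** (Selection consistency) *In any of the settings of Theorem 1, suppose that $0<\lambda\le1$ and $\|f_j\|_2\ge2\lambda$ for all $j\in S$.*

(i) *If $\varepsilon_n\le c$, then $E|\hat S\,\triangle\,S|\le C\varepsilon_n^2/\lambda^2$.*

(ii) *If $\lambda\ge C\varepsilon_n$, then $P(\hat S\ne S)\le\exp(-cn\lambda^2)$.*

The proof is in Appendix B. Signals bounded away from zero are thus recovered whenever $\varepsilon_n\to0$, and signals may also shrink with $n$.

We next show that the rates in Theorem 1 are optimal, and examine the assumptions of part (ii). The infima below run over all estimators based on the original data, randomized or not.

**Theorem 3** (Lower bounds)

(i) *Fix any design satisfying (C2). Let $\mathcal P$ be the set of models satisfying (C1), (C4), (C5) and $|\beta_0|,|\gamma_0|\le n$. Then*

$$
\inf\sup_{\mathcal P}E\mathcal L_f\ge c\{1\wedge q_1r_n(d_1)\},\qquad 
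\inf\sup_{\mathcal P}E\mathcal L_g\ge c\{1\wedge q_2r_n(d_2)\}.
$$

*The first bound holds even if it is known that $\phi\equiv1$.*

(ii) *Let $X$ be uniform, $q_1=q_2=1$ and $d_1=d_2=d$. Fix $\gamma_0=0$ and $\beta_0=-B$ with $B\ge0$. Over the models satisfying (C1),*

$$
\inf\sup E\mathcal L_f\ge c\{1\wedge(ne^{-B})^{-2d/(2d+1)}\}.
$$

(iii) *Let $X$ be uniform, write $d=d_1$ and $q=q_1$, and suppose $q\le n^{2d/(5d+2)}$. Consider the models in which the $f_j$ satisfy (C1), $\beta_0=0$, $1/8\le E(y)\le7/8$, and $\phi(X)$ is an arbitrary measurable function with values in $[1/e,e]$. Over these models,*

$$
\inf\sup E\mathcal L_f\ge c\,q^{d/(2d+1)}\cdot q\,n^{-2d/(2d+1)}.
$$

The proof is in Appendix C. Under (C1)–(C3), with intercepts of size at most $n$, part (i) and Theorem 1 identify two minimax rates, each valid when it is below a small constant:

- With unknown constant precision, the rate for $\mathcal L_f$ is $q_1r_n(d_1)$.
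- With additive log-precision and (C4)–(C5), the rate for $\mathcal L_f+\mathcal L_g$ is $q_1r_n(d_1)+q_2r_n(d_2)$.

In each case, the minimax risk tends to zero if and only if the rate does.

With $B=\log n$, part (ii) shows that uniformly consistent estimation can be impossible without (C4). At the same intercept, a constant precision causes no loss in rate. Part (iii) shows that boundedness of the precision cannot replace its additive structure when $q$ grows.

The distinction between these cases comes from the following inequality. For $R\ge0$, define three regions of the $(\eta,\zeta)$ plane:

$$
\Omega_{-1}(R)=\{\zeta_++\eta\le R\},\quad 
\Omega_0(R)=\{|\eta|-\zeta_+\le R\},\quad 
\Omega_1(R)=\{\zeta_+-\eta\le R\}.
$$

They cover the plane even when $R=0$. For two pairs of predictors $\theta,\theta'$, put $H^2(\theta,\theta')=E\,h^2(Q_{\theta(X)},Q_{\theta'(X)})$.

**Proposition 1** *Assume (C3). Let $\theta=(\eta,\zeta)$ and $\theta'=(\eta',\zeta')$ have the form (2.1), with arbitrary intercepts and centered components bounded by $2L$. Suppose that $P\{\theta(X)\in\Omega_\sigma(R)\}\ge\delta>0$ for some $\sigma\in\{-1,0,1\}$. Then*

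$$
1\wedge\sum_{j=1}^p\big\|(f_j'-f_j)-\sigma(g_j'-g_j)\big\|_2^2\le C\,H^2(\theta,\theta'), \tag{3.2}
$$

*where $C$ depends only on $R,\delta,L$ and $\kappa$.*

Thus the data always determine stably the components of at least one of $\eta+\zeta$, $\eta$ and $\eta-\zeta$. Randomization can only decrease Hellinger distances, so (3.2) also holds with the original beta distributions in place of the $Q$'s. It therefore applies to any estimator with bounded components and a known Hellinger rate.

## 4 Discussion

When many covariates act on a proportion, its conditional mean is usually near the boundary, where mean and precision are hard to separate. Under (C1)–(C3), this does not affect the minimax rate for the components if the precision is constant. An additive log-precision adds at most its own estimation rate, provided the response is balanced in the sense of (C4).

The results have several limits. Algorithm 1 is an exhaustive search, so it establishes what is statistically attainable, and we report no numerical study. We treat only the logit and log links. Condition (C3) is stronger than a lower eigenvalue condition, although the latter suffices for the mean components when $q_1$ has a known bound and $\beta_0$ is bounded (Remark A.1).

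We do not claim that the signal condition of Theorem 2 is optimal. For $\mathcal L_f$ alone, Theorem 1(ii) is shown to be sharp only when $q_2r_n(d_2)=O\{q_1r_n(d_1)\}$. We also give no upper bounds matching Theorem 3(ii) and (iii).

## Appendix

We write $\psi=\Gamma'/\Gamma$ and use the elementary bounds

$$
\frac1a\le\psi'(a)\le\frac1a+\frac1{a^2},\qquad 
\max\Big(\frac1{a^3},\frac1{2a^2}\Big)\le\sum_{k\ge0}\frac1{(a+k)^3}\le\frac1{a^3}+\frac1{2a^2}. \tag{A.1}
$$

When comparing two parameter values, we put $\Delta=\eta'-\eta$ and $\tau=\zeta'-\zeta$.

### Appendix A: The proof of Theorem 1

Lemma 1 describes what a single conditional distribution determines. Lemma 2 extends control of an additive function from part of the covariate space to all of it. Together they give Proposition 1. Lemma 3 then supplies the Hellinger rate.

**Lemma 1** *For $(\eta,\zeta),(\eta',\zeta')\in\mathbb R^2$, let $h=h(Q_{\eta,\zeta},Q_{\eta',\zeta'})$.*

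(a) $h^2\le\Delta^2+\tau^2$.

(b) *If $(\eta,\zeta)\in\Omega_\sigma(R)$, then $1\wedge|\Delta-\sigma\tau|\le C_Rh$, where $C_R$ depends only on $R$.*

*Proof* Let $V_a=\log(G_a/a)$, where $G_a$ is gamma with shape $a$ and scale one. The gamma representation of the beta distribution gives

$$
\operatorname{logit}y\ \overset{d}{=}\ \eta+V_a-V_b, \tag{A.2}
$$

with independent terms.

(a) In a smooth one-parameter family with Fisher information at most $I$, a parameter change of size $t$ gives squared Hellinger distance at most $It^2/8$. The log-density of $V_a$ is $a(x-e^x)+a\log a-\log\Gamma(a)$. Its information about $\log a$ is therefore $a^2\psi'(a)-a\le1$. The variable $\eta+\xi$ has information one about $\eta$.

Squared Hellinger distance is subadditive over independent coordinates and does not increase under measurable maps. Both $|\log(a'/a)|$ and $|\log(b'/b)|$ are at most $|\Delta|+|\tau|$. Hence the squared distance given tails is at most $(5\Delta^2+4\tau^2)/8$. Given heads, $Z$ is Bernoulli with mean $\mu$, and the squared distance is at most $\Delta^2/32$. Averaging proves (a).

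(b) We may assume that $h$ is below a small constant depending on $R$, since otherwise the claim is trivial. Let $\chi$ and $\tilde\chi$ be the characteristic functions of $\operatorname{logit}y$ under the two parameter values. The $L_1$ distance between the densities of $Z$ is at most $2\sqrt2h$. Considering heads and tails separately gives

$$
|\mu'-\mu|+\sup_{0\le s\le1}|\tilde\chi(s)-\chi(s)|\le Ch. \tag{A.3}
$$

*Step 1: derivative bounds.* For $u=1/a$, define

$$
K(u,s)=Ee^{isV_a}=\frac{\Gamma(a+is)a^{-is}}{\Gamma(a)},\qquad 
\Lambda(u,s)=-\log|K(u,s)|^2=\sum_{k\ge0}\log\Big\{1+\frac{s^2}{(a+k)^2}\Big\}.
$$

Then $\partial_u\Lambda=2s^2a^2\sum_k(a+k)^{-1}\{(a+k)^2+s^2\}^{-1}$. By (A.1), for $s\ge0$,

$$
\Lambda\le s^2(u+u^2),\qquad 0\le\partial_u\Lambda\le s^2(1+2u),\qquad 
\partial_u\Lambda\ge\tfrac2{15}s^2(1+u)\ \text{ if }su\le2. \tag{A.4}
$$

The series for $\psi$ also gives

$$
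\partial_a\log K=is\{\psi'(a)-1/a\}+\sum_{k\ge0}\frac{s^2}{(a+k)^2(a+k+is)}.
$$

Since $|K|\le1$, it follows that

$$
|\partial_uK(u,s)|\le2+u\qquad(|s|\le1). \tag{A.5}
$$

*Step 2: the scale of the noise.* Put $v=1/a+1/b$, so that $1/a=(1-\mu)v$ and $1/b=\mu v$. Define $v'$ likewise. We show that

$$
|\varrho-1|\le Ch,\qquad\text{where }\varrho=\frac{1+v'}{1+v}. \tag{A.6}
$$

Fix $s=1/(1+v)$, and let $A(x,m)=\Lambda((1-m)x,s)+\Lambda(mx,s)$. By (A.2), $A(v,\mu)=-\log|\chi(s)|^2$ and $A(v',\mu')=-\log|\tilde\chi(s)|^2$. By (A.4), $A(v,\mu)\le1$. Hence (A.3) gives $|A(v',\mu')-A(v,\mu)|\le Ch$ for small $h$. Moreover, $|\partial_mA(v,m)|\le vs^2(1+2v)\le2$. Therefore

$$
|A(v',\mu')-A(v,\mu')|\le Ch.
$$

The function $A(\cdot,\mu')$ is increasing. For $x\le2v+1$, the last bound in (A.4) gives $\partial_xA(x,\mu')\ge s^2(1+x)/15$. Integrating between $v$ and $v'\wedge(2v+1)$ yields $|(\varrho\wedge2)^2-1|/30\le Ch$. This proves (A.6) for small $h$.

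*Step 3: the outer regions.* We have

$$
\log v=-(\eta+\zeta)-2\log(1-\mu)=\eta-\zeta-2\log\mu.
$$

On $\Omega_{-1}(R)$, both $1-\mu$ and $v$ are bounded below by constants depending on $R$. By (A.3) and (A.6), their logarithms change by at most $C_Rh$. The first identity then gives $|\Delta+\tau|\le C_Rh$. On $\Omega_1(R)$, the second identity gives $|\Delta-\tau|\le C_Rh$ in the same way.

*Step 4: the central region.* Let $(\eta,\zeta)\in\Omega_0(R)$. If $\zeta\le0$, then $|\eta|\le R$, and the claim follows from $|\mu'-\mu|\le Ch$.

If $\zeta>0$, then $v\le4e^{|\eta|-\zeta}\le4e^R$. By (A.3) and (A.6), both $1/a$ and $1/b$ change by at most $C_Rh$. Now

$$
\chi(s)=e^{is\eta}K(1/a,s)K(1/b,-s).
$$

For $0\le s\le1$, the product of the two factors $K$ has modulus at least $c_R$ by (A.4). It changes by at most $C_Rh$ by (A.5). Thus (A.3) gives $\sup_{0\le s\le1}|e^{is\Delta}-1|\le C_Rh$. This supremum is at least $(1\wedge|\Delta|)/2$. ∎

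We use the Kolmogorov–Rogozin inequality in the form due to Esseen (1968). Let $F$ be a finite sum of independent random variables, and let $W_j$ be the difference of two independent copies of its $j$th summand. Then, for every $s>0$ and an absolute constant $C$,

$$
\sup_xP(|F-x|\le s)\le C\Big\{\sum_jE\big(1\wedge (W_j/s)^2\big)\Big\}^{-1/2}. \tag{A.7}
$$

Kalavasis et al. (2024) use anti-concentration to transfer error bounds between distributions, for polynomials under log-concavity or small-influence assumptions. The next lemma allows arbitrary bounded summands. Rare large values are handled by resampling one coordinate, a device familiar from Efron and Stein (1981).

**Lemma 2** *Let $U$ have finitely many independent coordinates, and let $F(U)=F_0+\sum_jF_j(U_j)$ with $|F_j|\le B$ for $j\ge1$. Let $\mathcal E\subset\mathcal E^+$ be measurable sets such that changing one coordinate of a point of $\mathcal E$ always gives a point of $\mathcal E^+$. If $P(U\in\mathcal E)\ge\delta>0$, then*

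$$
1\wedge\operatorname{var}F\le C_{B,\delta}\,E\{(1\wedge F^2)\mathbf 1_{\mathcal E^+}\}.
$$

*Proof* Take any $\epsilon>0$ such that $\epsilon^2$ is at least the expectation on the right, and put $s^2=4\epsilon^2/\delta$. It suffices to bound the left side by $C_{B,\delta}\epsilon^2$. This is trivial if $s\ge1$, so assume $s<1$. Markov's inequality gives

$$
P(U\in\mathcal E,\ |F|\le s)\ge3\delta/4.
$$

Let $U'$ be an independent copy of $U$, and set $W_j=F_j(U_j')-F_j(U_j)$. By (A.7), $\sum_jE\{1\wedge(W_j/s)^2\}\le T$, where $T=C/\delta^2$. In particular,

$$
\sum_jE(W_j^2;|W_j|\le4s)\le16Ts^2. \tag{A.8}
$$

For the large values, define

$$
N_j(u_j)=P\{|F_j(U_j)-F_j(u_j)|>2s\},\qquad N(u)=\sum_jN_j(u_j).
$$

Then $EN(U)\le T$. Hence the set $G=\mathcal E\cap\{|F|\le s\}\cap\{N\le4T/\delta\}$ has probability at least $\delta/2$.

Let $U^{(j)}$ be $U$ with $U_j$ replaced by $U_j'$. Suppose that $U\in G$ and $|W_j|>2s$. Then $U^{(j)}\in\mathcal E^+$, $N(U^{(j)})\le4T/\delta+1$ and $|F(U^{(j)})|\ge|W_j|/2$. Since $|W_j|\le2B$, we obtain

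$$
\mathbf 1_G(U)\,W_j^2\,\mathbf 1\{|W_j|>2s\}\le4(1+B^2)\,\Xi(U^{(j)})\,\mathbf 1\{|W_j|>2s\},
$$

where $\Xi=(1\wedge F^2)\mathbf 1_{\mathcal E^+}\mathbf 1\{N\le4T/\delta+1\}$. The vector $U^{(j)}$ has the distribution of $U$ and is independent of $U_j$. Taking expectations and summing over $j$ gives

$$
\sum_jE\big[\mathbf 1_G(U)W_j^2;|W_j|>2s\big]\le4(1+B^2)E\{\Xi(U)N(U)\}\le C_{B,\delta}\epsilon^2. \tag{A.9}
$$

If two numbers differ by more than $4s$, then at least one is at distance more than $2s$ from any given $x$. The larger of the two distances is also at least half their difference. Therefore, for every real $x$,

$$
E(W_j^2;|W_j|>4s)\le8E\big[\{F_j(U_j')-x\}^2;|F_j(U_j')-x|>2s\big].
$$

Apply this conditionally on $U$, with $x=F_j(U_j)$. It shows that the left side of (A.9) is at least $(\delta/16)\sum_jE(W_j^2;|W_j|>4s)$. Together with (A.8) and the identity $2\operatorname{var}F=\sum_jEW_j^2$, this proves the lemma. ∎

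*Proof of Proposition 1* Replacing the design distribution by $P^\circ$ changes $H^2$ and the probability of each region by at most a factor $1/\kappa$. We may therefore work under $P^\circ$, after adjusting $\delta$.

Let $F=\Delta-\sigma\tau$. Its components $F_j$ are centered and bounded by $8L$. Put

$$
\mathcal E=\{x:\theta(x)\in\Omega_\sigma(R)\},\qquad \mathcal E^+=\{x:\theta(x)\in\Omega_\sigma(R+8L)\}.
$$

Changing one covariate moves each of $\eta$ and $\zeta$ by at most $4L$. These sets thus have the property required in Lemma 2. By Lemma 1(b), $(1\wedge F^2)\mathbf 1_{\mathcal E^+}\le Ch^2(X)$, where $h(X)=h(Q_{\theta(X)},Q_{\theta'(X)})$.

Fix a class $J$ in (C3). The event $\{P(X\in\mathcal E\mid\mathcal G_J)\ge\delta/2\}$ has probability at least $\delta/2$. On this event, Lemma 2 applied conditionally gives

$$
1\wedge\operatorname{var}(F\mid\mathcal G_J)\le C\,E\{h^2(X)\mid\mathcal G_J\}.
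$$

Conditional independence and the density bound give $\operatorname{var}(F\mid\mathcal G_J)\ge\kappa\sum_{j\in J}\|F_j\|_2^2$. Taking expectations over the event, we find $1\wedge\sum_{j\in J}\|F_j\|_2^2\le CH^2$. Summing over the classes proves (3.2). ∎

**Lemma 3** *Assume (C1) and (C2), and let $\theta_0$ be the true pair of predictors. For each $t>0$, with probability at least $1-e^{-t}$,*

$$
H^2(\theta_0,\hat\theta)\le C(\varepsilon_n^2+t/n).
$$

*If $q_2=0$, this also holds for the constant-precision version.*

*Proof* Since $H\le1$, we may assume $q_1,q_2\le n$. Write $H^2(\theta)=H^2(\theta_0,\theta)$.

*Step 1: an oracle inequality.* Proposition 3 of Baraud and Birgé (2018) states the following. For any distribution $P$, and distributions $Q,Q'$ with densities $k,k'$, the variable $W=(\sqrt{k'}-\sqrt k)/(\sqrt{k'}+\sqrt k)$ satisfies

$$
E_PW\le4h^2(P,Q)-\tfrac38h^2(P,Q'),\qquad E_PW^2\le3\sqrt2\{h^2(P,Q)+h^2(P,Q')\}.
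$$

We apply this to the joint distributions of $(X,Z)$. Note that $e^x\le1+x+x^2$ for $|x|\le1$, and that $3\sqrt2/24\le3/16$. For fixed $\theta^*,\theta\in\Theta$, it follows that

$$
E\exp\{D(\theta^*,\theta)/24\}\le\exp\Big[\frac n{24}\Big\{5H^2(\theta^*)-\frac3{16}H^2(\theta)\Big\}\Big].
$$

By Markov's inequality and (2.2), with probability at least $1-e^{-t}$, all $\theta\in\Theta$ satisfy

$$
D(\theta^*,\theta)\le5nH^2(\theta^*)-\tfrac3{16}nH^2(\theta)+24\{\operatorname{pen}(\theta)+t\}.
$$

Put $A^*=5nH^2(\theta^*)+24\{\operatorname{pen}(\theta^*)+t\}$. On this event, $\Upsilon(\theta^*)\le A^*$. By the antisymmetry of $D$, also $\Upsilon(\hat\theta)\ge\frac3{16}nH^2(\hat\theta)-A^*$. Hence

$$
H^2(\hat\theta)\le C\big[H^2(\theta^*)+\{\operatorname{pen}(\theta^*)+t\}/n\big]. \tag{A.10}
$$

*Step 2: approximating one component.* We use two standard facts about splines (de Boor 2001, Chaps. XI and XII). For $f\in\mathcal F(d,L)$ with $d\le r$, there are $s_m\in\mathcal S_m$ with $\|f-s_m\|_\infty\le C2^{-md}$. Also, the B-spline coefficients of any $s\in\mathcal S_m$ are bounded by $C\|s\|_\infty$.

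Fix $l\ge1$, put $M=\lceil ld\rceil$, and set $\bar s_{-1}=0$. For $m=0,\dots,l$, expand $s_m-\bar s_{m-1}$ in the $\Phi_{mi}$. Round its coefficients to multiples $2^{-M}z_{mi}$, and add the rounded spline to $\bar s_{m-1}$ to obtain $\bar s_m$. Then $\|\bar s_m-s_m\|_\infty\le2^{-M}$. It follows that $\|s_m-\bar s_{m-1}\|_\infty\le C2^{-md}$ and $|z_{mi}|\le C2^{(l-m)d}$.

The centered version $u$ of $\bar s_l$ therefore satisfies

$$
\|f-u\|_\infty\le C2^{-ld},\qquad \operatorname{cost}(u)\le l+M+C\sum_{m=0}^l2^m(1+l-m)\le C2^l.
$$

If the first bound is at most $L$, then $\|u\|_\infty\le2L$ and $u$ is a candidate. Otherwise, the zero spline satisfies both bounds.

*Step 3: approximating the predictors.* Take $2^l$ of order $n^{1/(2d_1+1)}$, and approximate each nonzero $f_j$ by such a $u_j$. Choose $z_0/n$ within $1/n$ of $\beta_0+\sum_jE\{(f_j-u_j)(x_j)\}$. By (C2), the resulting candidate $\eta^*$ satisfies

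$$
E(\eta^*-\eta)^2\le Cq_1n^{-2d_1/(2d_1+1)}+n^{-2}.
$$

Its penalty is at most $C\{nq_1r_n(d_1)+\log n+\log(2+|\beta_0|)\}$. Construct $\zeta^*$ in the same way. It is constant if $q_2=0$.

Let $\theta^*=(\eta^*,\zeta^*)$. Lemma 1(a) and the bound $n^{-1}\log n\le Cr_n(d_1)$ give $H^2(\theta^*)+\operatorname{pen}(\theta^*)/n\le C\varepsilon_n^2$. Now apply (A.10). ∎

*Proof of Theorem 1* By Lemma 3, (3.1) follows once we show that $1\wedge\mathcal L\le CH^2(\theta_0,\hat\theta)$. Probabilities of regions below refer to $\theta_0(X)$.

(i) One of the regions $\Omega_\sigma(0)$ has probability at least $1/3$. All $g_j$ and $\hat g_j$ vanish, so Proposition 1 gives the claim whatever the value of $\sigma$.

(ii) Put $R=\log(2/\kappa)$. On $\{\eta<-R\}$ we have $\mu<\kappa/2$, so (C4) implies $P(\eta\ge-R)\ge\kappa/2$. Likewise, $P(\eta\le R)\ge\kappa/2$. Moreover,

$$
\{\eta\ge-R\}\subset\Omega_0(R)\cup\Omega_1(R),\qquad\{\eta\le R\}\subset\Omega_0(R)\cup\Omega_{-1}(R).
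$$

If $\Omega_0(R)$ has probability at least $\kappa/4$, apply Proposition 1 with $\sigma=0$. Otherwise, both outer regions have probability at least $\kappa/4$, and we apply it with $\sigma=1$ and $\sigma=-1$. The claim follows because $\hat f_j-f_j$ is the average of the two functions $(\hat f_j-f_j)\pm(\hat g_j-g_j)$.

(iii) We have $a\wedge b\ge e^{\zeta-|\eta|}/2$. The event in (C5) is therefore contained in $\Omega_{-1}(R)\cup\Omega_1(R)$, and one of these regions has probability at least $\kappa/2$. Proposition 1 for that region, combined with (ii), bounds $1\wedge\mathcal L_g$.

Finally, integrating (3.1) gives $E(1\wedge\mathcal L)\le C\varepsilon_n^2$. If $\varepsilon_n\le c$, taking $t$ to be a small multiple of $n$ gives $P(\mathcal L>1)\le e^{-cn}$. In that case, each true or fitted predictor has at most $n$ nonzero components, so $\mathcal L\le Cn$. Hence $E\mathcal L\le C\varepsilon_n^2+Cne^{-cn}\le C\varepsilon_n^2$. ∎

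**Remark A.1** Suppose that $|\beta_0|\le B$ and $q_1\le\bar q$, and restrict the candidates for $\eta$ to $\bar q$ components. Then, in Theorem 1(i) and (ii), condition (C3) can be replaced by

$$
\operatorname{var}\Big\{\sum_ju_j(x_j)\Big\}\ge\kappa\sum_j\|u_j\|_2^2\quad\text{for all centered }u_j,
$$

with constants depending also on $B$ and $\bar q$. Indeed, $\eta$ is bounded, so Lemma 1(b) with $\sigma=0$ gives $E(1\wedge\Delta^2)\le CH^2$. The function $\Delta$ differs from its intercept by at most $3L\bar q$. Thus either $|\Delta|\ge1$ everywhere or $|\Delta|\le1+6L\bar q$ everywhere. In both cases $1\wedge E\Delta^2\le CH^2$, and the displayed condition gives $1\wedge\mathcal L_f\le CH^2$.

### Appendix B: The proof of Theorem 2

Every $j\in\hat S\,\triangle\,S$ satisfies $\|\hat f_j-f_j\|_2\ge\lambda$. Hence $\lambda^2|\hat S\,\triangle\,S|\le\mathcal L_f$, and part (i) follows from the risk bound in Theorem 1.

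For part (ii), take $t=cn\lambda^2$ in (3.1). If $c$ is small and $\lambda/\varepsilon_n$ is large enough, then $C(\varepsilon_n^2+t/n)<\lambda^2\le1$. On the event in (3.1), we then have $\mathcal L_f<\lambda^2$, so $\hat S=S$. ∎

### Appendix C: The proof of Theorem 3

We use the methods of Assouad and Fano (see Tsybakov 2009, Chap. 2), with two bounds on the Kullback–Leibler divergence $\mathrm{KL}$.

**Divergence bounds.** The beta distributions form an exponential family with natural parameter $(a,b)$. Their divergence is therefore at most half the largest value of

$$
\operatorname{var}\{(a'-a)\log y+(b'-b)\log(1-y)\}
$$

on the segment joining the two parameters. Since $(a+k)/(\phi+k)\ge\mu$ for $k\ge0$,

$$
\operatorname{var}(\log y)=\sum_{k\ge0}\{(a+k)^{-2}-(\phi+k)^{-2}\}\le2(1-\mu)\psi'(a)\le\frac{2(1-\mu)(1+a)}{a^2}.
$$

A symmetric bound holds for $\log(1-y)$. Suppose that $\phi,\phi'\le e$ and $|\log(a'/a)|,|\log(b'/b)|\le2$. Then $a$, $b$, $\mu$ and $1-\mu$ vary by bounded factors along the segment, and

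$$
\mathrm{KL}\le C\{(1-\mu)\log^2(a'/a)+\mu\log^2(b'/b)\}. \tag{C.1}
$$

On the line $a=b$, the second derivative of the log-normalizer is $2\psi'(a)-4\psi'(2a)\le2/a^2$. Thus, for any precision,

$$
\mathrm{KL}\le C\tau^2\qquad\text{if }\eta=\eta'=0\text{ and }|\tau|\le2. \tag{C.2}
$$

**A hypercube of perturbations.** Fix an infinitely differentiable centered function $\Psi$ supported in $(0,1)$, with $\|\Psi\|_2=1$. For $\omega\in\{0,1\}^{q\times m}$, put

$$
u_{\omega j}(x)=\delta\sum_{i=1}^m\omega_{ji}\Psi(mx-i+1),\qquad j=1,\dots,q.
$$

If $\delta\le c_0m^{-d}$ with $c_0$ small, these functions belong to $\mathcal F(d,L/2)$ and are bounded by $1/2$. Changing one entry of $\omega$ changes one component, on one cell, by squared norm $\delta^2/m$. By Assouad's lemma, the minimax risk is at least $cq\delta^2$ whenever all such neighboring models have $n$-sample divergence at most $1/2$. Below, $c_0$ is taken small enough for each requirement.

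*Proof of (i).* For the first bound, set $\zeta\equiv0$ and vary $\eta$. For the second, set $\eta\equiv0$ and vary $\zeta$. Write $(q,d)$ for the corresponding sparsity and smoothness. The case $q=0$ is trivial. If $q>n$, we use only $n$ components, which suffices because $nr_n(d)\ge1$. So assume $1\le q\le n$.

In each model below, choose the intercept so that the varying predictor has expectation zero. This intercept has size at most $n$. We will have $q\delta^2\le c_0^2$, so by (C2) the predictor has variance at most one. Conditions (C4) and (C5) then hold. For varying $\eta$, use $|\mu-1/2|\le|\eta|/4$ and $a\wedge b\le1$. For varying $\zeta$, use $\mu=1/2$ and $P(\zeta\le2)\ge3/4$.

First use the hypercube with $m=\lceil n^{1/(2d+1)}\rceil$ and $\delta^2=c_0^2(m^{-2d}\wedge q^{-1})$. By condition (C2) and either (C.1) or (C.2), neighbors have $n$-sample divergence at most $Cn\delta^2/m\le1/2$. The risk is therefore at least $c(1\wedge qn^{-2d/(2d+1)})$.

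Next let $N=\lfloor p/q\rfloor$, and suppose $N\ge4$. Form $q$ disjoint blocks of $N$ covariates. Independently in each block, give one uniformly chosen covariate the component $\delta\Psi$, where $\delta^2=c_0^2\{(n^{-1}\log N)\wedge q^{-1}\}$.

Given the choices in the other blocks, any two choices in one block have $n$-sample divergence at most $Cn\delta^2\le\frac14\log N$. By Fano's inequality, every rule misidentifies the choice with probability at least $1/4$. Distinct choices are at squared distance $2\delta^2$, so each block contributes at least $\delta^2/8$ to the Bayes risk. The risk is thus at least $c\{1\wedge(qn^{-1}\log N)\}$.

Finally, $\log p\le\log N+\log(2n)$ and $n^{-1}\log(8n)\le Cn^{-2d/(2d+1)}$. The two bounds therefore combine to give $c\{1\wedge qr_n(d)\}$. When $N<4$, the first bound alone suffices.

*Proof of (ii).* Use the hypercube with $q=1$, $m=\lceil(ne^{-B})^{1/(2d+1)}\rceil$ and $\delta=c_0m^{-d}$. Set

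$$
\eta=-B+u_{\omega1}(x_1),\qquad\zeta=-u_{\omega1}(x_1).
$$

Then $a=e^{-B}(1-\mu)$, $\mu\le Ce^{-B}$ and $\phi\le e$. For neighbors, $|\log(a'/a)|\le C\mu|\Delta|$ and $|\log(b'/b)|\le2|\Delta|$. By (C.1), the $n$-sample divergence is at most $Cne^{-B}\delta^2/m\le1/2$. The risk is therefore at least $c\delta^2$, which is the stated bound.

*Proof of (iii).* Put $w(\eta)=\mu(1-\mu)$. This function satisfies $w(\eta)\le e^{-|\eta|}$ and $|(\log w)'|\le1$. Use the hypercube with $m=\lceil(n/\sqrt q)^{1/(2d+1)}\rceil$ and $\delta=c_0m^{-d}$. Set

$$
\eta^\circ=\frac L2\sum_{j=1}^q\Big(x_j-\frac12\Big),\qquad 
\eta=\eta^\circ+\sum_{j=1}^qu_{\omega j}(x_j),\qquad 
\phi=\frac{w(\eta^\circ)}{w(\eta)}.
$$

The components of $\eta$ belong to $\mathcal F(d,L)$. The restriction on $q$ implies $qm^{-d}\le1$, so $|\eta-\eta^\circ|\le1$. Hence $1/e\le\phi\le e$. Since $\eta^\circ$ is symmetric, both $E(y)$ and $1-E(y)$ are at least $1/\{2(1+e)\}>1/8$.

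The shapes are $a=w(\eta^\circ)/(1-\mu)$ and $b=w(\eta^\circ)/\mu$. For neighbors, it follows that

$$
|\log(a'/a)|\le C\mu|\Delta|,\qquad|\log(b'/b)|\le C(1-\mu)|\Delta|.
$$

By (C.1), the conditional divergence is at most $Cw(\eta)\Delta^2\le Cw(\eta^\circ)\Delta^2$.

Here $\Delta$ depends on a single covariate $x_j$. Apply (A.7) with $s=1$ to the other $q-1$ terms of $\eta^\circ$, and sum the bound $w(\eta)\le e^{-|\eta|}$ over unit intervals. This gives $E\{w(\eta^\circ)\mid x_j\}\le C/\sqrt q$, a bound that is trivial for $q=1$.

The $n$-sample divergence between neighbors is thus at most $Cnq^{-1/2}\delta^2/m\le1/2$. The risk is at least $cq\delta^2\ge cq(n/\sqrt q)^{-2d/(2d+1)}$, as claimed. ∎
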